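# A Short Convergence Proof for Resilient Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uribe, Wai and Alizadeh showed that a primal-dual method for resource allocation converges linearly to a neighborhood of a saddle point when some uplink channels are under Byzantine attack. We reprove their theorem from the definitions of strong convexity, projection and saddle point. The attack is handled by a single use of the convexity of the squared norm, which covers all step sizes at once. The rate is unchanged, and the asymptotic bound is more than four times smaller. We also show that the constant $\upsilon$ in the original statement must be read as the modulus of strong convexity, which can be smaller than the regularization weight.

## 1 Introduction

This paper concerns $N$ agents who share resources according to the program

$$
\min_{\theta_i\in\mathcal C_i,\ i\in[N]}\ \frac1N\sum_{i=1}^N U_i(\theta_i)
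\quad\text{s.t.}\quad g_t\Big(\frac1N\sum_{i=1}^N\theta_i\Big)\le 0,\quad t\in[T]. \tag{1}
$$

The functions $U_i,g_t:\mathbb R^d\to\mathbb R$ are convex and of class $C^1$. Each $\mathcal C_i\subset\mathbb R^d$ is compact and convex, contains the origin, and has diameter at most $R$.

In a primal-dual method for (1), a coordinator averages the agents' demands and answers with a price. One forged message can move that average arbitrarily far. Uribe, Wai and Alizadeh [1] therefore replace it by a robust estimate. Their main result [1, Theorem 1] bounds the distance from the iterates to a saddle point in terms of the resulting gradient errors. Later work treats attacks that vary over time [2], as well as decentralized and online models [3, 4].

The proof in [1] expands the primal and dual updates separately. It applies Young's inequality twice to each, carries two free parameters, invokes strong monotonicity without proof, and unrolls a recursion. Our proof treats both updates together and applies one inequality to the error, with an explicit weight. It also proves the monotonicity that it needs.

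The shortest earlier route that we know is the contraction argument for projection methods [5, Section 12.1]. It was applied to regularized Lagrangians in [6], and with gradient errors in [7, 8]. We use the same estimate of the unperturbed step, but reach it by one addition in place of the fixed-point and nonexpansiveness lemmas. We also avoid the passage to square roots and back. The saving over [1] is substantial. The saving over the contraction argument is modest, and we claim no new principle. In particular, the monotonicity of saddle gradients is due to Rockafellar [9], the gap function we use is that of Nikaidô and Isoda [10], and our convexity inequality is a form of Young's inequality.

The paper proceeds in three stages. First, we describe the perturbed primal-dual recursion [cf. Section 2]. Second, we recall the model and algorithm of [1] and write the algorithm in that form [cf. Sections 3 and 4]. Third, we state the convergence theorem with improved constants [cf. Section 4.1]. Its entire proof is Appendix B, which uses no other result of this paper or of [1].

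**Notations.** Norms and inner products are Euclidean, $[N]=\{1,\dots,N\}$, and $\mathcal P_{\mathcal S}$ is the projection onto a closed convex set $\mathcal S$. A differentiable function $f$ is $\mu$-strongly convex if $f(v)\ge f(w)+\langle\nabla f(w),v-w\rangle+\frac\mu2\|v-w\|^2$ for all $v,w$.

## 2 Primal-dual Algorithm with Perturbed Gradients

Let $\mathcal L(\theta,\lambda)$ be continuously differentiable, and let $\mathcal Z=\mathcal C\times\mathbb R_+^T$ with $\mathcal C$ closed and convex. We assume the following for some $\mu>0$.

**H1.** *For each $\lambda\ge0$, the function $\mathcal L(\cdot,\lambda)$ is $\mu$-strongly convex. For each $\theta$, so is $-\mathcal L(\theta,\cdot)$.*

Let $z^\star=(\theta^\star,\lambda^\star)\in\mathcal Z$ be a saddle point, that is,

$$
\mathcal L(\theta^\star,\lambda)\le\mathcal L(\theta^\star,\lambda^\star)\le\mathcal L(\theta,\lambda^\star)\quad\text{for all }(\theta,\lambda)\in\mathcal Z. \tag{2}
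$$

For $z=(\theta,\lambda)$, put $\Phi(z)=(\nabla_\theta\mathcal L(z),-\nabla_\lambda\mathcal L(z))$. The primal-dual recursion with step size $\gamma>0$ and perturbations $e^{(k)}$ is

$$
z^{(k+1)}=\mathcal P_{\mathcal Z}\Big(z^{(k)}-\gamma\big(\Phi(z^{(k)})+e^{(k)}\big)\Big),\qquad \lambda^{(0)}\ge0. \tag{3}
$$

We write $E_k=\|e^{(k)}\|^2$.

For comparison, the contraction argument runs as follows when $\Phi$ is $L_\Phi$-Lipschitz. One shows that $\Phi$ is strongly monotone, that $z^\star$ is a fixed point of the exact update, and that $\mathcal P_{\mathcal Z}$ is nonexpansive. Expanding a square and using the triangle inequality then gives

$$
\|z^{(k+1)}-z^\star\|\le\sqrt{1-2\gamma\mu+\gamma^2L_\Phi^2}\,\|z^{(k)}-z^\star\|+\gamma\sqrt{E_k}.
$$

This implies the one-step bound of [1] after squaring and estimating the cross term. We do not use it below.

## 3 Problem Formulation

The model in this section is that of [1].

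**Attack Model.** An adversary controls the uplinks of an unknown set $\mathcal A\subset[N]$, where $|\mathcal A|\le\alpha N$ and $\alpha<1/2$. Let $\mathcal H=[N]\setminus\mathcal A$. At iteration $k$ the coordinator receives the true demand $\theta_i^{(k)}$ from each $i\in\mathcal H$, and an arbitrary vector from each $i\in\mathcal A$.

**Robust Optimization Model.** The constraints satisfy the following condition.

**H2.** *Each $\nabla g_t$ is $L$-Lipschitz and has norm at most $B$ on $\mathbb R^d$.*

Capacity is reserved for the agents in $\mathcal A$ by tightening $g_t$ to $\overline g_t=g_t+\frac{|\mathcal A|}{N}(RB+\frac12LR^2)$. Given a weight $\upsilon>0$, the target is the saddle point of

$$
\mathcal L(\theta,\lambda)=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\Big(U_i(\theta_i)+\frac\upsilon2\|\theta_i\|^2\Big)+\sum_{t=1}^T\lambda_t\,\overline g_t\Big(\frac1N\sum_{i\in\mathcal H}\theta_i\Big)-\frac\upsilon2\|\lambda\|^2, \tag{4}
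$$

where $\theta=(\theta_i)_{i\in\mathcal H}$ and $\mathcal C=\prod_{i\in\mathcal H}\mathcal C_i$.

Without its two regularization terms, (4) is convex in $\theta$ for $\lambda\ge0$ and affine in $\lambda$. Hence H1 always holds with $\mu=\upsilon/|\mathcal H|$. The analysis in [1] takes H1 with $\mu=\upsilon$ as its premise, and is written for $N=1$, where the two values agree. We keep $\mu$ general, so that both cases are covered.

## 4 Resilient Distributed Resource Allocation

The resilient primal-dual distributed resource allocation (PD-DRA) method [1, Algorithm 3] uses the received messages to form an estimate $\widehat\theta^{(k)}$ of the honest mean $\overline\theta^{(k)}=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\theta_i^{(k)}$. It then sets

$$
\begin{aligned}
\theta_i^{(k+1)}&=\mathcal P_{\mathcal C_i}\Big(\theta_i^{(k)}-\frac\gamma N\Big(\nabla U_i(\theta_i^{(k)})+\upsilon\theta_i^{(k)}+\sum_{t=1}^T\lambda_t^{(k)}\nabla\overline g_t(\widehat\theta^{(k)})\Big)\Big),\\
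\lambda_t^{(k+1)}&=\max\Big\{0,\ \lambda_t^{(k)}+\gamma\Big(\overline g_t\big(\tfrac{|\mathcal H|}N\widehat\theta^{(k)}\big)-\upsilon\lambda_t^{(k)}\Big)\Big\}.
\end{aligned} \tag{5}
$$

As in [1], let $e_\theta^{(k)}$ and $e_\lambda^{(k)}$ be the approximate gradients used in (5) minus the exact gradients of (4). Projection onto a product acts on each factor separately. Thus, for any estimator and any attack, (5) is the recursion (3) with

$$
e^{(k)}=(e_\theta^{(k)},-e_\lambda^{(k)}),\qquad E_k=\|e_\theta^{(k)}\|^2+\|e_\lambda^{(k)}\|^2 .
$$

The convergence theorem needs nothing else about the algorithm. The next proposition serves only to express its conclusion in terms of $\alpha$. In each coordinate, the *median-based estimator* of [1] averages the $(1-\alpha)N$ received values closest to the median. Here $\alpha N$ is an integer and ties are broken arbitrarily.

**Proposition 1.** *Assume H2 and $z^{(0)}\in\mathcal Z$. Put $\delta_k=\|\widehat\theta^{(k)}-\overline\theta^{(k)}\|$ and $M=\max_{i\in\mathcal H}\max_{v\in\mathcal C_i}\|\nabla U_i(v)+\upsilon v\|$.*

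*(a) If $\lambda_t^{(k)}\le\overline\lambda$ for all $t$, then*

$$
E_k\le\frac1{|\mathcal H|}\Big(\overline\lambda LT(\delta_k+\alpha R)+\alpha M\Big)^2+TB^2\delta_k^2 .
$$

*(b) The median-based estimator satisfies $\delta_k\le16\alpha R\sqrt d$. If also $\gamma\upsilon\le1$, then $\overline\lambda$ can be chosen independently of $k$, $\alpha$ and the attack.*

### 4.1 Convergence Analysis

**Theorem 1.** *Assume H1, and let $\Phi$ be $L_\Phi$-Lipschitz on a set containing $z^\star$ and the iterates of (3). Put $\rho=1-\gamma\mu+2\gamma^2L_\Phi^2$. For every $\gamma>0$ and $k\ge0$,*

$$
\|z^{(k+1)}-z^\star\|^2\le\rho\,\|z^{(k)}-z^\star\|^2+\max\Big\{\frac\gamma\mu,\,2\gamma^2\Big\}E_k. \tag{6}
$$

*If $\gamma<\mu/(2L_\Phi^2)$ and $E_k\le\overline E$ for all $k$, then*

$$
\limsup_{k\to\infty}\|z^{(k)}-z^\star\|^2\le\frac{1/\mu}{\mu-2\gamma L_\Phi^2}\,\overline E. \tag{7}
$$

*In particular, both bounds hold for the resilient PD-DRA method (5).*

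Taking $\mu=\upsilon$ gives both assertions of [1, Theorem 1], for the same step sizes and with the same factor $\rho$. That theorem has the larger error coefficient $4\gamma/\upsilon+2\gamma^2$ in (6), and the larger numerator $4/\upsilon+2\gamma$ in (7).

By Proposition 1, the right side of (7) is $\mathcal O(\alpha^2)$ for the median-based estimator, with the problem data and step size fixed. An estimator with $\delta_k=\mathcal O(\sqrt\alpha)$ gives $\mathcal O(\alpha)$ in the same way. These are the two orders in $\alpha$ stated in [1].

The constant $\upsilon$ in [1, Theorem 1] must be read as the modulus in H1. If it is read only as the weight in (4), the statement is false. To see this, take

$$
N=4,\quad \alpha=0,\quad d=T=\upsilon=1,\quad U_i\equiv0,\quad g_1\equiv-1,\quad \mathcal C_i=[-1,1].
$$

Then $\Phi(\theta,\lambda)=(\theta/4,\,1+\lambda)$, so $L_\Phi=1$, $z^\star=0$ and $E_k=0$. Start from $\theta^{(0)}=(1,1,1,1)$ and $\lambda^{(0)}=0$, with $\gamma=1/4$. One step multiplies the squared distance by $(15/16)^2=225/256$, whereas $1-\gamma\upsilon+2\gamma^2L_\Phi^2=224/256$. Theorem 1 applies to this example with $\mu=1/4$.

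## 5 Conclusions

The convergence theorem for resilient PD-DRA follows from strong convexity at one pair of points, two first-order optimality conditions, and one convex combination. The argument holds for any number of agents and any estimator. It keeps the rate of [1] and reduces the error term.

## Appendix A. Proof of Proposition 1

We omit the index $k$. Since $0\in\mathcal C_i$, every honest demand has norm at most $R$, and so does $\overline\theta$.

(a) Subtracting the gradients of (4) from those used in (5) gives

$$
\begin{aligned}
[e_\theta]_i&=\frac1N\sum_{t=1}^T\lambda_t\Big(\nabla g_t(\widehat\theta)-\nabla g_t\big(\tfrac{|\mathcal H|}N\overline\theta\big)\Big)-\frac{|\mathcal A|}{N|\mathcal H|}\big(\nabla U_i(\theta_i)+\upsilon\theta_i\big),\\
[e_\lambda]_t&=g_t\big(\tfrac{|\mathcal H|}N\widehat\theta\big)-g_t\big(\tfrac{|\mathcal H|}N\overline\theta\big).
\end{aligned}
$$

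We have $\|\widehat\theta-\frac{|\mathcal H|}N\overline\theta\|\le\delta+\alpha R$. By H2, the first line has norm at most $(\overline\lambda LT(\delta+\alpha R)+\alpha M)/|\mathcal H|$, and the second has absolute value at most $B\delta$. Summing the squares proves (a).

(b) We use the standard range argument for this estimator, as in [11, 12]. Fix a coordinate and translate it so that the honest values sum to zero. They then lie in $[-2R,2R]$. So does the median, because they form a strict majority. At least $(1-\alpha)N$ values are therefore within $4R$ of the median, and every retained value lies in $[-6R,6R]$.

The retained values arise from the honest ones by deleting at most $\alpha N$ values and inserting at most $\alpha N$ forged ones. Their sum thus has absolute value at most $(2R+6R)\alpha N$. Dividing by $(1-\alpha)N\ge N/2$ bounds the error in each coordinate by $16\alpha R$.

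It follows that $\|\widehat\theta\|\le R+8R\sqrt d$. Hence $\overline g_t(\frac{|\mathcal H|}N\widehat\theta)\le\Gamma$ for some $\Gamma\ge0$ independent of $t$, $k$, $\alpha$ and the attack. If $\gamma\upsilon\le1$, then (5) gives $\lambda_t^{(k+1)}\le(1-\gamma\upsilon)\lambda_t^{(k)}+\gamma\Gamma$. By induction, $\overline\lambda=\max\{\Gamma/\upsilon,\max_t\lambda_t^{(0)}\}$ suffices. ∎

## Appendix B. Proof of Theorem 1

Fix $k$, write $z=z^{(k)}$ and $e=e^{(k)}$, and set

$$
x=z-z^\star,\qquad y=z^{(k+1)}-z^\star,\qquad a=\Phi(z)-\Phi(z^\star).
$$

For $v=(\theta,\lambda)$ and $v'=(\theta',\lambda')$, let $G(v,v')=\mathcal L(\theta,\lambda')-\mathcal L(\theta',\lambda)$. By H1, the function $G(\cdot,v')$ is $\mu$-strongly convex when $\lambda'\ge0$. At $v'$ it has value $0$ and gradient $\Phi(v')$. Therefore

$$
0=G(z,z^\star)+G(z^\star,z)\ge\mu\|x\|^2-\langle a,x\rangle. \tag{8}
$$

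Over $\mathcal Z$, the point $z^\star$ minimizes $G(\cdot,z^\star)$ by (2), and $z^{(k+1)}$ minimizes $\frac12\|\cdot-z+\gamma\Phi(z)+\gamma e\|^2$ by (3). Differentiating each function at its minimizer, in the direction of the other point, gives

$$
\langle\Phi(z^\star),y\rangle\ge0,\qquad\langle x-y-\gamma\Phi(z)-\gamma e,\,y\rangle\ge0 .
$$

Adding $\gamma$ times the first inequality to the second yields $\|y\|^2\le\langle x-\gamma a-\gamma e,y\rangle$. Hence $\|y\|\le\|x-\gamma a-\gamma e\|$.

Put $s=\min\{\gamma\mu,\frac12\}$. The vector $x-\gamma a-\gamma e$ is the convex combination of $(x-\gamma a)/(1-s)$ and $-\gamma e/s$ with weights $1-s$ and $s$. Convexity of $\|\cdot\|^2$, followed by (8) and $\|a\|\le L_\Phi\|x\|$, gives

$$
\|y\|^2\le\frac{\|x-\gamma a\|^2}{1-s}+\frac{\gamma^2}{s}E_k\le\Big(\frac{1-2\gamma\mu}{1-s}+\frac{\gamma^2L_\Phi^2}{1-s}\Big)\|x\|^2+\frac{\gamma^2}{s}E_k .
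$$

Since $s\le\gamma\mu$, we have $1-2\gamma\mu\le(1-s)(1-\gamma\mu)$. Since $s\le\frac12$, we have $1/(1-s)\le2$. The coefficient of $\|x\|^2$ is thus at most $\rho$, and $\gamma^2/s=\max\{\gamma/\mu,2\gamma^2\}$. This proves (6).

For (7), we may assume that some iterate differs from $z^\star$. Then (8) forces $\mu\le L_\Phi$, so the condition $\gamma<\mu/(2L_\Phi^2)$ gives $\gamma\mu<\frac12$ and $0<\rho<1$. Let $D$ be the right side of (7), so that $(1-\rho)D=\gamma\overline E/\mu$. By (6),

$$
\|z^{(k+1)}-z^\star\|^2-D\le\rho\big(\|z^{(k)}-z^\star\|^2-D\big).
$$

Hence $\|z^{(k)}-z^\star\|^2\le D+\rho^k\|z^{(0)}-z^\star\|^2$ for all $k$, which proves (7). ∎
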